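# Randomly perturbed path following and pure differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone linear complementarity problems posed over a known polytope with $n$ inequalities in $\mathbb R^d$. They include linear programs, convex quadratic programs and zero-sum games. We replace the right-hand side of the central path equation by independent exponential variables of mean $\mu$, and compute the law of the resulting point. Adding to the objective a linear function of oscillation $\Delta$ changes its density by a factor of at most $e^{\Delta/\mu}$ everywhere.

As a consequence, one run of a path following method gives a feasible solution that is $\epsilon$-differentially private, in the pure sense, with respect to the linear term. The expected gap is at most $(n+1)\Delta/\epsilon$. Started near the analytic center, the run takes on average $O(\sqrt n)$ Newton steps times a logarithm, and the steps may be inexact. The matrix of the problem can also be protected, at the price of a factor $O(\ln n)$ in the gap. Given a weighted center of John type, a second perturbation protects the linear term with gap $O(d\ln n)\Delta/\epsilon$. On every polytope, a gap $\Omega(d)\Delta/\epsilon$ is unavoidable for some quadratic programs when $\epsilon\le d$. No Markov chain is used. Throughout, the constraints are public and arithmetic is over the reals.

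**Key-words:** Linear complementarity problems, interior point methods, random perturbation, weighted centers, inexact Newton directions, differential privacy.

## 1. Introduction.

Path following algorithms replace the complementarity condition $xs=0$ by $xs=\mu\mathbf 1$. Bonnans, Pola and Rébaï [2] showed that, for monotone problems, the linearization of this equation can absorb errors of order $\mu$ as long as the linear equations are solved exactly. They tested random errors of two kinds, spread over many components or concentrated on a single one. Their analysis counts iterations. It does not say what a random perturbation does to the point that is computed.

We determine the distribution of this point when the products $x_is_i$ are independent exponential variables. The logarithm of its density is a Lipschitz function of the objective, with a constant that involves neither the dimension nor any condition number. This property is pure differential privacy [4]. Thus the tolerance of the complementarity equation can be used to conceal the data, with no change in the order of the iteration count. We also show that a sum of the two kinds of errors tested in [2] gives pure privacy, with an accuracy that depends only logarithmically on the number of constraints.

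Two approaches to private optimization were available. The exponential mechanism [18, 1] and the $K$-norm mechanism [7] have an error of the optimal order $d\Delta/\epsilon$ in any geometry. They require a sample from a log-concave law with a pointwise guarantee on its density. Such samples are produced by random walks [1, 14, 17], and the step counts in these papers are at least quadratic in $d$. Objective perturbation [3, 12, 8] needs a single optimization, but its noise is calibrated to a Euclidean or $\ell_1$ sensitivity, which can cost a power of $d$. For instance, Euclidean noise gives an error of order $d^{3/2}\Delta/\epsilon$ on the cube. To our knowledge, the algorithms below are the first to combine pure privacy and nearly optimal error on arbitrary polytopes without such sampling. Private constraints, studied in [5, 8], are a different problem that we do not treat.

Several tools are borrowed. The parametrization of the interior by $xs$ is classical [13], and Section 3.3.1 is a target following analysis [9] with the error model of [2]. Privacy is proved by a change of variables, as in [3, 12], and by translating exponential variables, as in the stability argument of [11]. The Gaussian estimate in Lemma 3.3 is in the spirit of [20]. Adding a random number of dummy contributions is familiar from anonymous counting [6]. The lower bound adapts the volume argument of [7].

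The algorithms and theorems are stated in Section 2 and proved in Section 3. Section 4 gives examples and limitations.

**Conventions** We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Products, quotients, roots, maxima and integer parts of vectors are taken componentwise, and $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$. For a square matrix $J$, not necessarily symmetric, $J\succeq H$ means $h^TJh\ge h^THh$ for all $h$, and $\succ$ is the strict version. The constants in $O(\cdot)$ are absolute. Algorithms use exact real arithmetic, integer parts, and exact samples of uniform, exponential and Gaussian variables. We set
$$\rho:=\sqrt{2\ln(2n)}.$$

## 2. Main results.

Let $A\in\mathbb R^{n\times d}$ have nonzero rows $a_i^T$, and put $s(y):=Ay-b$. We assume that
$$P:=\{y\in\mathbb R^d;\ s(y)\ge0\}$$
is bounded and has a nonempty interior $P^\circ$. A *monotone map* is a $C^1$ map $F$, defined near $P$ with values in $\mathbb R^d$, such that $F'(y)\succeq0$ on $P$. We consider the problem
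$$xs=0,\qquad s=Ay-b,\qquad F(y)=A^Tx,\qquad x,s\ge0. \tag{CP}$$
For $F(y)=My+c$ this is a monotone linear complementarity problem in mixed form. It expresses a linear program if $M=0$, and a convex quadratic program if $M$ is symmetric. Zero-sum games lead to skew-symmetric $M$.

The quality of $y\in P$ is measured by
$$\operatorname{gap}_F(y):=\max_{y'\in P}F(y)^T(y-y')\ge0 .$$
The gap vanishes exactly at the solutions. If $F=\nabla f$, it is an upper bound for $f(y)-\min_Pf$.

Changes in the data are measured by their effect on $P$. For a vector $\theta$, a matrix $N$ and a $C^1$ map $G$, set
$$\|\theta\|_P:=\max_{u\in P-P}\theta^Tu,\qquad \|N\|_P:=\max_{u,v\in P-P}u^TNv,$$
$$|G|_P:=\max_{y\in P}\ \max\{\|G(y)\|_P,\ \tfrac12\|G'(y)\|_P\}.$$
Thus $\|\theta\|_P$ is the oscillation of $\theta^Ty$ over $P$. If $G$ is affine, then $G'(y)(y_1-y_2)=G(y_1)-G(y_2)$, so the derivative can be omitted from $|G|_P$.

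Fix $\epsilon,\Delta>0$. A randomized algorithm is *$\epsilon$-private* on a class of maps if
$$\Pr(\text{output}\in E\mid F)\le e^\epsilon\,\Pr(\text{output}\in E\mid\tilde F)$$
for every Borel set $E$ and all $F,\tilde F$ in the class with $|F-\tilde F|_P\le\Delta$. For affine maps, we speak of a *private vector* when $M$ is fixed and $c$ varies, and of a *private matrix* when both vary.

For each $w>0$ there is a unique $y(w)\in P^\circ$ (Lemma 3.2) such that, for some $x$ and $s$,
$$xs=w,\qquad s=Ay-b,\qquad F(y)=A^Tx. \tag{1}$$
Given $\mu>0$ and $\kappa\ge0$, we choose
$$w=\mu(\kappa\mathbf 1+\xi),\qquad \xi_1,\dots,\xi_n\ \text{independent exponential variables of mean }1. \tag{2}$$

**THEOREM 2.1.** *Let $F$ be a monotone map and let $w$ be given by (2).*

*(i) (Exact law) We have $\operatorname{gap}_F(y(w))\le\mathbf 1^Tw$, and $y(w)$ has on $P^\circ$ the density*
$$p_F(y)=\frac{e^{\kappa n}\prod_is_i}{\mu^n\sqrt{\det A^TA}}\int_{\mathcal X_F(y)}e^{-x^Ts/\mu}\det\big(F'(y)+A^TS^{-1}XA\big)\,dx. \tag{3}$$
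*Here $s=s(y)$, $\mathcal X_F(y):=\{x;\ A^Tx=F(y),\ xs>\kappa\mu\mathbf 1\}$, and $dx$ is $(n-d)$-dimensional Lebesgue measure.*

*(ii) (Convex increments) If $f$ is convex and $C^2$ near $P$, then*
$$p_{F+\nabla f}(y)\ge e^{-\|\nabla f(y)\|_P/\mu}\,p_F(y)\qquad\text{for all }y\in P^\circ .$$
*In particular, for every $\theta\in\mathbb R^d$,*
$$e^{-\|\theta\|_P/\mu}\,p_F\ \le\ p_{F+\theta}\ \le\ e^{\|\theta\|_P/\mu}\,p_F. \tag{4}$$

*(iii) (General increments) If $\kappa=\rho$, then every monotone map $\tilde F$ satisfies*
$$p_{\tilde F}\ge e^{-(1+\rho)|\tilde F-F|_P/\mu}\,p_F .$$

An approximation of $y(w)$ need not inherit (4), because its error may depend on the data. The next algorithm therefore returns an exact rounding of $y(w)$. We assume that $P$ is *normalized*, that is,
$$b=-\mathbf 1,\qquad A^TA=I,\qquad \|A^T\mathbf 1\|\le1/10. \tag{5}$$
To obtain this form, place the origin at a point where the Newton decrement of the logarithmic barrier is at most $1/10$, scale the rows, and change variables linearly. This is the usual preliminary centering phase [21], and it involves only $P$. Monotonicity, the gap and $|\cdot|_P$ are invariant under these changes.

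Let $F(y)=My+c$, and let $\Gamma>0$ be a public upper bound on $|F|_P$. Set
$$L:=\ln(n+\epsilon\Gamma/\Delta),\qquad\beta:=\frac{\Delta}{\epsilon\Gamma},\qquad\tau:=\frac{\beta}{\sqrt d}.$$
Given $\chi\in[0,1)^d$, define the rounding map $R(y):=\tau(\lfloor y/\tau+\chi\rfloor-\chi)$.

Each product $x_is_i$ will decrease with a common parameter $t$ until it reaches its own random floor $w_i$. For $t\ge\min_iw_i$, the target and the centrality measure are
$$w^t:=\max\{w,t\mathbf 1\},\qquad\delta(x,s,t):=\Big\|\frac{xs-w^t}{\sqrt{t\,w^t}}\Big\|.$$
The direction $(u,h,v)$ for $(x,y,s)$ solves the perturbed Newton system
$$su+xv=w^t-xs+\sqrt{t\,w^t}\;\eta,\qquad v=Ah,\qquad Mh=A^Tu, \tag{6}$$
where $\eta$ is any vector with $\|\eta\|\le\delta(x,s,t)/4$. This allows a relative error of $1/4$ in the norm defining $\delta$.

**Algorithm RPF** (randomly perturbed path following). Data: $M$, $c$, $\mu$, $\kappa$.

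Draw $w$ according to (2) and, independently, $\chi$ uniformly in $[0,1)^d$. Set
$$t:=\max\{5\Gamma,\max_iw_i\},\qquad y:=0,\qquad s:=\mathbf 1,\qquad x:=t(\mathbf 1-AA^T\mathbf 1)+Ac.$$

REPEAT

- Newton step: compute a solution of (6) and set $(x,y,s):=(x+u,\,y+h,\,s+v)$.
- Target update: $t:=\max\{\min_iw_i,\ (1-\frac1{12\sqrt n})t\}$.

UNTIL $t=\min_iw_i$ and $R$ is constant on the cube of center $y$ and half-side $10n\,\delta(x,s,t)$.

Return $R(y)/(1+\beta)$.

**THEOREM 2.2.** *Assume (5), and consider monotone affine maps with $|F|_P\le\Gamma$. The following statements hold for any admissible errors $\eta$, even if they depend on the data and on the random draws.*

*(i) (Complexity) If $\mu\ge\Delta/\epsilon$ and $0\le\kappa\le\rho$, Algorithm **RPF** returns a point of $P$ after an expected number $O(\sqrt nL)$ of Newton steps.*

*(ii) (Private vector) With $\kappa=0$ and $\mu=\Delta/\epsilon$, it is $\epsilon$-private and its expected gap is at most $(n+1)\Delta/\epsilon$.*

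*(iii) (Private matrix) With $\kappa=\rho$ and $\mu=(1+\rho)\Delta/\epsilon$, it is $\epsilon$-private and its expected gap is at most $((1+\rho)^2n+1)\Delta/\epsilon$.*

When $n$ is much larger than $d$, we use another perturbation. Let $\bar y\in P^\circ$ and $\sigma\in\mathbb R^n_+$, and put
$$\bar a_i:=a_i/s_i(\bar y),\qquad\bar H:=\sum_i\sigma_i\bar a_i\bar a_i^T.$$
We call $(\bar y,\sigma)$ a *balanced center of weight $\nu$* if $\bar H$ is nonsingular and
$$\sum_i\sigma_i=\nu,\qquad\sum_i\sigma_i\bar a_i=0,\qquad\bar a_i^T\bar H^{-1}\bar a_i\le1\quad(1\le i\le n). \tag{7}$$
The analytic center, with $\sigma=\mathbf 1$, has weight $n$. There is always a balanced center of weight $d$. Indeed, suppose that the largest ellipsoid in $P$ is the unit ball. John's theorem [10] gives nonnegative weights on the contact points for which these points have first moment $0$ and second moment $I$. This is (7) with $\bar y=0$ and $\bar H=I$.

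An approximate center is enough. If the middle equation of (7) has a residual $r$ with $r^T\bar H^{-1}r\le1/4$, then the weights $2\sigma_i(1-\bar a_i^T\bar H^{-1}r)\in[\sigma_i,3\sigma_i]$ define a balanced center of weight at most $3\nu$. The method of Lee and Sidford [15] finds approximate centers with $\nu=O(d)$ in $\sqrt d$ iterations, up to logarithmic factors and the bit length of $(A,b)$. This computation involves only $P$, and we take its result as given.

**Algorithm GSP** (Gaussian and spike perturbation). Data: $M$, $c$, $\mu$, a balanced center.

- Draw a standard Gaussian vector $g\in\mathbb R^n$, an integer $k\ge0$ with $\Pr(k=j)=2^{-j-1}$, and indices $i_1,\dots,i_k$ uniformly in $\{1,\dots,n\}$, all independently. Set
$$z:=\sum_{i=1}^n\sqrt{\sigma_i}\,g_i\,\bar a_i+\rho\sum_{j=1}^k\bar a_{i_j}. \tag{8}$$
- Using only the data $(M,c-\mu z)$, compute by any method a point $y\in P$ with $\operatorname{gap}_{F-\mu z}(y)\le\Delta/\epsilon$, and return it.

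A perturbation $\mu\zeta$ of the products $xs$ at $\bar y$ changes $A^Tx$ by $\mu\sum_i\zeta_i\bar a_i$. So (8) is the effect of an error spread over the components together with, on average, one concentrated error. Neither part gives pure privacy alone.

**THEOREM 2.3.** *Let a balanced center of weight $\nu$ be given.*

*(i) (Private vector) With $\mu=\rho\Delta/\epsilon$, Algorithm **GSP** is $\epsilon$-private and its expected gap is at most $(8\nu\ln(2n)+1)\Delta/\epsilon$.*

*(ii) (Private map) Let $\phi$ be a self-concordant barrier for $P$ with parameter $\nu_\phi$. Let $\mu=2\rho\Delta/\epsilon$ and let $z$ be given by (8). The solution $y\in P^\circ$ of*
$$F(y)+\rho\mu\nabla\phi(y)=\mu z \tag{9}$$
*is $\epsilon$-private on the class of all monotone maps. Its expected gap is at most $4(4\nu+\nu_\phi)\ln(2n)\,\Delta/\epsilon$.*

*(iii) (Complexity) In (ii), assume (5) and restrict to affine maps with $|F|_P\le\Gamma$. Suppose that a point where the Newton decrement of $\phi$ is at most $1/10$ is given. Then an $\epsilon$-private point of $P$, obeying the bound of (ii) increased by $\Delta/\epsilon$, can be computed in an expected number $O(\sqrt{\nu_\phi}\,(L+\ln\nu))$ of exact Newton steps. Each step uses $\nabla\phi$ and $\nabla^2\phi$.*

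The barrier of [16] has $\nu_\phi=O(d\ln^5n)$. With $\nu=O(d)$, the expected gap is therefore $O(d\ln n)\Delta/\epsilon$ for a private vector and $O(d\ln^6n)\Delta/\epsilon$ for a private matrix. The last theorem shows that the factor $d$ cannot be removed on any polytope.

**THEOREM 2.4.** *Consider any algorithm with values in $P$ that is $\epsilon$-private for a private vector $c$ with $\|c\|_P\le d\Delta/\epsilon$.*

*(i) (Quadratic programs) Let $P$ be arbitrary, $\epsilon\le d$, and $M=\alpha I$ with $\alpha$ large enough in terms of $P,\Delta,\epsilon$. For some $c$, the expected gap is at least $d\Delta/(100\epsilon)$.*

*(ii) (Linear programs) Let $P=[0,1]^d$, $\epsilon\le1$ and $M=0$. For some $c$, the expected gap is at least $d\Delta/(22\epsilon)$.*

In particular, Theorem 2.2(ii) is optimal up to a constant factor when $n=O(d)$.

## 3. Proof of main results.

### 3.1. Preliminary results.

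The first lemma shows that a change of $F(y)$ in any direction can be absorbed by increasing the multipliers.

**LEMMA 3.1.** *For every $\theta\in\mathbb R^d$ there is $\lambda\ge0$ such that $A^T\lambda=\theta$ and $\lambda^Ts(y)\le\|\theta\|_P$ for all $y\in P$.*

*Proof.* Take an optimal dual solution $\lambda$ of $\min\{\theta^Ty';\ Ay'\ge b\}$. Then $\lambda^Ts(y)=\theta^Ty-\min_{y'\in P}\theta^Ty'$. □

**LEMMA 3.2.** *Let $F$ be monotone. Let $\Phi$ be $C^2$ on $P^\circ$, with $\nabla^2\Phi\succ0$ and $\Phi\to+\infty$ at the boundary. Then $F+\nabla\Phi$ is a $C^1$ diffeomorphism from $P^\circ$ onto $\mathbb R^d$.*

*Proof.* Each function $\Phi(y)-\theta^Ty$ has a unique minimizer, so $\nabla\Phi$ is a diffeomorphism onto $\mathbb R^d$. By Brouwer's theorem, the continuous map $y\mapsto(\nabla\Phi)^{-1}(\theta-F(y))$ from $P$ into $P^\circ$ has a fixed point. Hence $F+\nabla\Phi$ is onto. Since $F'+\nabla^2\Phi\succ0$ on the convex set $P^\circ$, this map is injective and has a nonsingular derivative. □

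The choice $\Phi=-\sum_iw_i\ln s_i$ gives the existence and uniqueness of $y(w)$.

**LEMMA 3.3.**

*(i) If $J\succ0$ and $E$ is symmetric positive semidefinite, then $\det(J+E)\ge\det J>0$.*

*(ii) Let $y\in P^\circ$, and let $H$ be symmetric positive definite with $a_i^TH^{-1}a_i\le s_i(y)^2$ for all $i$. If $J_0,J_1\succeq\alpha H$ with $\alpha>0$, then*
$$|\ln\det J_1-\ln\det J_0|\le\frac{\rho^2}{2\alpha}\|J_1-J_0\|_P.$$

*Proof.* **i.** All matrices on the segment from $I$ to $J$ are nonsingular, so $\det J>0$. For $t\ge0$ we have $J+tE\succ0$, and hence $(J+tE)^{-1}\succ0$. Therefore
$$\tfrac{d}{dt}\ln\det(J+tE)=\operatorname{tr}\big((J+tE)^{-1}E\big)\ge0.$$

**ii.** Put $N:=J_1-J_0$. It suffices to bound $|\operatorname{tr}(J^{-1}N)|$ for $J$ on the segment $[J_0,J_1]$. Since $J\succeq\alpha H$, the matrix $B:=\alpha H^{1/2}J^{-1}H^{1/2}$ has operator norm at most $1$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and set $u:=H^{-1/2}B^Tg$ and $v:=H^{-1/2}g$. Then
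$$\alpha\operatorname{tr}(J^{-1}N)=\mathbb E\,u^TNv.$$

Write $|u|_y:=\max_i|a_i^Tu|/s_i(y)$. For $u\neq0$, both points $y\pm u/|u|_y$ lie in $P$, so $2u/|u|_y\in P-P$. It follows that
$$|u^TNv|\le\tfrac14\|N\|_P\,|u|_y\,|v|_y.$$
Each $a_i^Tu/s_i(y)$ is a centered Gaussian variable of variance at most $1$. By Jensen's inequality,
$$\exp\big(\mathbb E|u|_y^2/4\big)\le\sum_i\mathbb E\exp\Big(\frac{(a_i^Tu)^2}{4s_i(y)^2}\Big)\le\sqrt2\,n.$$
Thus $\mathbb E|u|_y^2\le2\rho^2$, and the same holds for $v$. The Cauchy–Schwarz inequality gives $\alpha|\operatorname{tr}(J^{-1}N)|\le\rho^2\|N\|_P/2$. □

### 3.2. Proof of Theorem 2.1.

**i.** If $(x,y,s)$ solves (1) and $y'\in P$, then
$$F(y)^T(y-y')=x^T(s-s(y'))\le x^Ts=\mathbf 1^Tw.$$

Since $P$ is bounded, $A$ has rank $d$ and $n>d$. Let the columns of $Z$ be an orthonormal basis of the kernel of $A^T$. The solutions of $A^Tx=F(y)$ are
$$x=A(A^TA)^{-1}F(y)+Z\zeta,\qquad\zeta\in\mathbb R^{n-d}.$$
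By Lemma 3.2, the map $T(y,\zeta):=xs$ is a bijection from the open set $\{(y,\zeta);\ s>0,\ x>0\}$ onto the positive orthant. Its derivative is
$$T'=S\,\big[\,S^{-1}XA+A(A^TA)^{-1}F'(y),\ \ Z\,\big].$$
Consequently
$$\begin{pmatrix}A^T\\Z^T\end{pmatrix}S^{-1}T'=\begin{pmatrix}F'(y)+A^TS^{-1}XA&0\\ *&I\end{pmatrix}.$$
The first factor on the left has determinant $\pm\sqrt{\det A^TA}$. By Lemma 3.3(i),
$$|\det T'|=\frac{\prod_is_i}{\sqrt{\det A^TA}}\,\det\big(F'(y)+A^TS^{-1}XA\big)>0.$$
So $T$ is a diffeomorphism. The density of $w$ is $\mu^{-n}\exp(\kappa n-\mathbf 1^Tw/\mu)$ on $\{w>\kappa\mu\mathbf 1\}$. Changing variables and integrating over $\zeta$ gives (3).

**ii.** Let $\tilde F$ be any monotone map and fix $y\in P^\circ$. Take $\lambda$ from Lemma 3.1 for $\theta=\tilde F(y)-F(y)$. The translation $x\mapsto x+\lambda$ preserves measure and, since $\lambda\ge0$, maps $\mathcal X_F(y)$ into $\mathcal X_{\tilde F}(y)$. It multiplies the exponential in (3) by at least $e^{-\|\theta\|_P/\mu}$. It adds a symmetric positive semidefinite matrix inside the determinant. By Lemma 3.3(i), and because the integrand is positive, the integral defining $p_{\tilde F}(y)$ is at least
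$$e^{-\|\tilde F(y)-F(y)\|_P/\mu}\int_{\mathcal X_F(y)}e^{-x^Ts/\mu}\det\big(\tilde F'(y)+A^TS^{-1}XA\big)\,dx. \tag{10}$$

If $\tilde F=F+\nabla f$, then $\tilde F'-F'$ is symmetric positive semidefinite. By Lemma 3.3(i), replacing $\tilde F'$ by $F'$ cannot increase (10). This proves the first inequality. Applying it to the pairs $(F,F+\theta)$ and $(F+\theta,F)$ gives (4).

**iii.** Put $H:=A^TS^{-2}A$. The numbers $a_i^TH^{-1}a_i/s_i^2$ are diagonal entries of an orthogonal projection, so they are at most $1$. On $\mathcal X_F(y)$ we have $A^TS^{-1}XA\succeq\rho\mu H$. By Lemma 3.3(ii), replacing $\tilde F'$ by $F'$ in (10) changes the logarithm of the determinant by at most
$$\frac{\rho}{2\mu}\|\tilde F'(y)-F'(y)\|_P\le\frac\rho\mu\,|\tilde F-F|_P.$$
Together with the first factor of (10), this gives the claim. □

### 3.3. The randomly perturbed path following algorithm.

We first note that (5) implies
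$$\{y;\ \|y\|\le1\}\subset P,\qquad\operatorname{diam}P\le5n. \tag{11}$$
The inclusion holds because $\|a_i\|\le1$. For $y\in P$ we have $Ay\ge-\mathbf 1$, and so
$$\|y\|\le\|Ay\|_1\le\mathbf 1^TAy+2n\le\|y\|/10+2n.$$
Thus $\|y\|\le20n/9$, which gives the bound on the diameter.

#### 3.3.1. Polynomial convergence.

We call $(x,y,s)$ *interior* if $x,s>0$, $s=Ay-b$ and $My+c=A^Tx$. At such a point, eliminating $u$ and $v$ from (6) leaves a system with matrix $M+A^TS^{-1}XA\succ0$. Hence (6) has a unique solution for each $\eta$.

**LEMMA 3.4.** *Let $(x,y,s)$ be interior, with $\delta:=\delta(x,s,t)\le1/5$, and let $(u,h,v)$ solve (6). Then $(x+u,y+h,s+v)$ is interior, and*
$$\delta(x+u,s+v,t)\le\delta/2,\qquad\max\{\|u/x\|,\|v/s\|\}\le2\delta,\qquad\|h\|\le5n\delta.$$

*Proof.* The case $\delta=0$ is trivial. Since $w^t\ge t\mathbf 1$, we have $xs\ge(1-\delta)w^t\ge\frac45t\mathbf 1$. Put $\bar u:=u\sqrt{s/x}$ and $\bar v:=v\sqrt{x/s}$. Then $\bar u^T\bar v=h^TMh\ge0$, so
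$$\|\bar u\|^2+\|\bar v\|^2\le\|\bar u+\bar v\|^2=\Big\|\frac{su+xv}{\sqrt{xs}}\Big\|^2\le\frac{t\,(5\delta/4)^2}{1-\delta}\le2t\delta^2.$$
It follows that $\|u/x\|=\|\bar u/\sqrt{xs}\|\le\sqrt{5/2}\,\delta\le2\delta<1$, and likewise for $v/s$. So the new point is interior. Both points $y\pm h/(2\delta)$ belong to $P$, and (11) gives $\|h\|\le5n\delta$.

Finally, $(x+u)(s+v)-w^t=\sqrt{tw^t}\,\eta+uv$ and $\|uv\|\le\|\bar u\|\|\bar v\|\le t\delta^2$. The new centrality measure is therefore at most $\delta/4+\delta^2\le\delta/2$. □

**LEMMA 3.5.** *In Algorithm **RPF**, every Newton step starts from an interior point with $\delta\le1/5$. If $\mu\ge\Delta/\epsilon$ and $\kappa\le\rho$, the expected number of iterations until $t=\min_iw_i$ is $O(\sqrt nL)$.*

*Proof.* Let $t_0$ be the initial value of $t$. Initially $A^Tx=c=F(0)$ and $w^{t_0}=t_0\mathbf 1$. By (11), $\|c\|\le\|c\|_P/2\le\Gamma/2$. Hence
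$$\delta=\|x/t_0-\mathbf 1\|\le\|A^T\mathbf 1\|+\|c\|/t_0\le1/5,$$
and in particular $x>0$.

After a Newton step, $\delta\le1/10$ by Lemma 3.4. Let $\gamma:=1/(12\sqrt n)$, and let $t'$ be the updated parameter. Then $0\le w^t-w^{t'}\le\gamma t\mathbf 1$ and
$$\sqrt{t'w^{t'}}\ge(1-\gamma)\sqrt{tw^t}\ge(1-\gamma)t\mathbf 1.$$
Therefore
$$\delta(x,s,t')\le\frac{\delta(x,s,t)+\gamma\sqrt n}{1-\gamma}\le\frac{1/10+1/12}{11/12}=\frac15. \tag{12}$$

The value $\min_iw_i$ is reached after at most $1+12\sqrt n\ln(t_0/\min_iw_i)$ iterations. By Jensen's inequality,
$$\mathbb E\ln(t_0/\mu)\le\ln(5\Gamma/\mu+\kappa+n)=O(L).$$
Since $n\min_i\xi_i$ is exponential of mean $1$, we also have $\mathbb E\ln(\mu/\min_iw_i)\le\ln n+O(1)$. □

#### 3.3.2. Exact rounding.

**LEMMA 3.6.** *Assume (5), and let $F$ be monotone and affine with $|F|_P\le\Gamma$. Let $y^*\in P$ be a random point independent of $\chi$. Let $(y^j,\delta_j)_{j\ge0}$ be any random sequence such that*
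$$\delta_j\le2^{-j}/5,\qquad\|y^j-y^*\|\le10n\delta_j.$$
*Let $j_*$ be the first index for which $R$ is constant on the cube of center $y^j$ and half-side $10n\delta_j$. Then $\mathbb Ej_*=O(L)$ and $R(y^{j_*})=R(y^*)$. Moreover, $\hat y:=R(y^*)/(1+\beta)$ belongs to $P$, and*
$$\operatorname{gap}_F(\hat y)\le\operatorname{gap}_F(y^*)+\Delta/\epsilon.$$

*Proof.* The $j$th cube contains $y^*$ and lies within distance $4n2^{-j}$ of it in the maximum norm. If $R$ is not constant on this cube, some component of $y^*/\tau+\chi$ is within $4n2^{-j}/\tau$ of an integer. Given $y^*$, these components are uniform modulo $1$. Hence
$$\Pr(j_*>j)\le\min\{1,\ 8nd\,2^{-j}/\tau\}.$$
Summing over $j$ gives $\mathbb Ej_*=O(L)$. The last cube contains $y^*$, so $R(y^{j_*})=R(y^*)$.

We have $\|R(y^*)-y^*\|\le\tau\sqrt d=\beta$. By (11), $\hat y=(y^*+\beta y')/(1+\beta)$ for some $y'\in P$, so $\hat y\in P$. The gap is convex, being a maximum of convex quadratic functions, and it lies between $0$ and $\Gamma$ on $P$. Thus $\operatorname{gap}_F(\hat y)\le\operatorname{gap}_F(y^*)+\beta\Gamma$. □

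#### 3.3.3. Proof of Theorem 2.2.

Number the iterates $j=0,1,\dots$ from the end of the first iteration at which $t=\min_iw_i$. If the algorithm stops, continue the sequence with exact Newton steps for the purpose of the analysis. The target is now $w$, and Lemma 3.4 gives $\delta_{j+1}\le\delta_j/2$ with $\delta_0\le1/5$.

The relative changes of $x$ and $s$ are at most $2/5$ and are summable. So the iterates converge to an interior point with $xs=w$, whose $y$ component is $y(w)$. Summing the bounds on $h$ gives $\|y^j-y(w)\|\le10n\delta_j$. Lemmas 3.5 and 3.6 now prove (i).

By Lemma 3.6, the output equals $R(y(w))/(1+\beta)$, whatever the errors were. This is a fixed function of $y(w)$ and of the independent variable $\chi$, so it is private whenever $y(w)$ is. Privacy in (ii) therefore follows from (4), and in (iii) from Theorem 2.1(iii). In both cases the expected gap is at most $(1+\kappa)n\mu+\Delta/\epsilon$, which is the stated bound. □

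### 3.4. The Gaussian and spike perturbation.

#### 3.4.1. Density and size of the perturbation.

The logarithm of a Gaussian density has an unbounded gradient. The spikes remove this defect.

**LEMMA 3.7.** *The vector $z$ in (8) has a smooth positive density $q$, and*
$$|\ln q(\theta)-\ln q(\theta')|\le\rho\,\|\theta-\theta'\|_P\qquad\text{for all }\theta,\theta'\in\mathbb R^d.$$

*Proof.* The first sum in (8) is Gaussian with covariance $\bar H$. Let $z'$ be the remaining term. Then $q$ is smooth and positive, and for some constant $C$,
$$q(\theta)=C\,e^{-\theta^T\bar H^{-1}\theta/2}\ \mathbb E\exp\big(\theta^T\bar H^{-1}z'-z'^T\bar H^{-1}z'/2\big).$$
By Hölder's inequality, $\ln q(\theta)+\theta^T\bar H^{-1}\theta/2$ is convex. With (7), this gives
$$\ln q(\theta-\rho\bar a_i)\ge\ln q(\theta)-\rho\,\bar a_i^T\nabla\ln q(\theta)-\rho^2/2. \tag{13}$$

The event $\{k\ge1,\ i_1=i\}$ has probability $1/(2n)=e^{-\rho^2/2}$. Conditionally on it, $z-\rho\bar a_i$ has density $q$, because the geometric law has no memory. Hence $q(\theta)\ge e^{-\rho^2/2}q(\theta-\rho\bar a_i)$ for all $\theta$. Comparing with (13), we obtain
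$$\bar a_i^T\nabla\ln q(\theta)\ge-\rho\qquad\text{for all }i\text{ and }\theta.$$

By Lemma 3.1, any $r\in\mathbb R^d$ can be written as $\sum_i\lambda_is_i(\bar y)\bar a_i$, with nonnegative coefficients of sum at most $\|r\|_P$. So $r^T\nabla\ln q\ge-\rho\|r\|_P$. The same holds for $-r$. Integrating along the segment from $\theta$ to $\theta'$ finishes the proof. □

**LEMMA 3.8.** *We have $\mathbb E\|z\|_P\le4\nu\rho$.*

*Proof.* Let $y\in P$ and $\pi_i:=\sigma_i(1+\bar a_i^T(y-\bar y))=\sigma_is_i(y)/s_i(\bar y)\ge0$. By (7), $\sum_i\pi_i=\nu$ and $\sum_i\pi_i\bar a_i=\bar H(y-\bar y)$. Thus $\theta^T(y-\bar y)=\sum_i\pi_i\,\bar a_i^T\bar H^{-1}\theta$ for every $\theta$, and
$$\|\theta\|_P\le2\nu\max_i|\bar a_i^T\bar H^{-1}\theta|.$$
If $\theta$ is the Gaussian part of $z$, the $n$ variables $\bar a_i^T\bar H^{-1}\theta$ are centered Gaussian with variance at most $1$. The expected maximum of their absolute values is then at most $\sqrt{2\ln(2n)}=\rho$. Each spike adds at most $\rho$ to the maximum, since $|\bar a_i^T\bar H^{-1}\bar a_j|\le1$. Finally $\mathbb Ek=1$. □

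#### 3.4.2. Proof of Theorem 2.3.

**i.** The density of $c-\mu z$ at $\theta$ is $\mu^{-d}q((c-\theta)/\mu)$. By Lemma 3.7, changing $c$ by at most $\Delta$ in $\|\cdot\|_P$ changes it by a factor of at most $e^{\rho\Delta/\mu}=e^\epsilon$. The output is computed from this vector and public data, so it is $\epsilon$-private. Moreover,
$$\operatorname{gap}_F(y)\le\operatorname{gap}_{F-\mu z}(y)+\mu\|z\|_P,$$
and Lemma 3.8 gives the bound.

**ii.** Let $\|\cdot\|_y$ be the norm defined by $\nabla^2\phi(y)$, and $\|\cdot\|_y^*$ its dual. We use the following standard properties of self-concordant barriers [21]:

- (a) $y+h\in P$ whenever $\|h\|_y\le1$, that is, $\|a_i\|^*_y\le s_i(y)$ for all $i$.
- (b) $\nu_\phi\ge1$, $\|\nabla\phi(y)\|_y^*\le\sqrt{\nu_\phi}$, and $\nabla\phi(y)^T(y'-y)\le\nu_\phi$ for $y'\in P$.
- (c) If $r:=\|h\|_y<1$, then $\|\nabla\phi(y+h)-\nabla\phi(y)-\nabla^2\phi(y)h\|^*_{y+h}\le r^2/(1-r)^2$.

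By Lemma 3.2, equation (9) has a unique solution, with density
$$\mu^{-d}\,q\big(F(y)/\mu+\rho\nabla\phi(y)\big)\,\det\big(F'(y)+\rho\mu\nabla^2\phi(y)\big).$$
Replace $F$ by a monotone $\tilde F$ with $|\tilde F-F|_P\le\Delta$. By Lemma 3.7, the logarithm of the factor $q$ changes by at most $\rho\Delta/\mu=\epsilon/2$. By (a), Lemma 3.3(ii) applies with $H=\nabla^2\phi(y)$ and $\alpha=\rho\mu$. So the logarithm of the determinant also changes by at most $\rho\Delta/\mu$. This proves privacy.

By (9) and (b), $\operatorname{gap}_F(y)\le\mu\|z\|_P+\rho\mu\nu_\phi$. Its mean is at most $\rho\mu(4\nu+\nu_\phi)$, as claimed.

**iii.** Put $G_t(y):=(F(y)-\mu z)/t+\nabla\phi(y)$ and $\delta:=\|G_t(y)\|_y^*$. Let $y^0$ be the given point. We have $\delta\le1/5$ at $y^0$ for
$$t_0:=\max\{\rho\mu,\ 10\|F(y^0)-\mu z\|^*_{y^0}\}.$$
By (a), $t_0\le\rho\mu+5\Gamma+5\mu\|z\|_P$.

The Newton step solves $(M/t+\nabla^2\phi(y))h=-G_t(y)$. Since $M\succeq0$, it satisfies $\|h\|_y\le\delta$. When $\delta\le1/5$, property (c) shows that the new measure is at most $\delta^2/(1-\delta)^2\le\delta/2$.

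Now let $\gamma:=1/(12\sqrt{\nu_\phi})$ and $t':=\max\{\rho\mu,(1-\gamma)t\}$. We have $G_{t'}=(t/t')G_t-(t/t'-1)\nabla\phi$. By (b), estimate (12) holds with $\nu_\phi$ in place of $n$. By Jensen's inequality and Lemma 3.8, the value $t=\rho\mu$ is reached after $O(\sqrt{\nu_\phi}(L+\ln\nu))$ steps on average.

From then on, $\delta$ is at least halved at each step. By (a) and (11), $\|Ah/s\|_\infty\le\delta$ and $\|h\|\le5n\delta$. As in Section 3.3.3, the iterates converge in $P^\circ$ to the solution $y^*$ of (9) and satisfy the hypotheses of Lemma 3.6. That lemma yields $R(y^*)/(1+\beta)$ after $O(L)$ further steps on average. This point is private by (ii) and has the stated gap. □

### 3.5. Proof of Theorem 2.4.

If $\|c-c'\|_P\le k\Delta$ for an integer $k$, the laws of the outputs for $c$ and $c'$ agree within a factor $e^{k\epsilon}$. This follows by dividing the segment $[c,c']$ into $k$ equal parts.

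**i.** We use two facts from convex geometry. A convex body has an interior point, its Santaló point, with respect to which the polar body has its centroid at the origin [22]. A convex body $K\subset\mathbb R^d$ with centroid at the origin satisfies $\operatorname{vol}(K\cap-K)\ge2^{-d}\operatorname{vol}K$ [19].

The quadratic term is centered at the Santaló point: in statement (i) we take this point as the origin, so that $F(y)=\alpha y+c$. Let $\psi(\theta):=\max_{y'\in P}(-\theta^Ty')$ and $K:=\{\psi\le1\}$. Then $K$ has centroid $0$, and $\|\theta\|_P=\psi(\theta)+\psi(-\theta)$. Put
$$k:=\lfloor d/\epsilon\rfloor\ge d/(2\epsilon),\qquad\mathcal B:=\{c;\ \|c\|_P\le k\Delta\}.$$
Since $\mathcal B$ contains $\frac{k\Delta}2(K\cap-K)$,
$$\operatorname{vol}\mathcal B\ge(k\Delta/4)^d\operatorname{vol}K. \tag{14}$$

Let $E_0:=d\Delta/(100\epsilon)$, and take $\alpha$ so large that $\|c\|^2/(4\alpha)\le E_0/5$ on $\mathcal B$. With $\theta:=\alpha y+c$,
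$$\operatorname{gap}_F(y)=\psi(\theta)+\theta^T(\theta-c)/\alpha\ge\psi(\theta)-E_0/5.$$
Suppose that the expected gap is at most $E_0$ for all $c\in\mathcal B$, and set $r:=11E_0/5$. By Markov's inequality, the output $y$ for the input $c$ satisfies $\alpha y+c\in rK$ with probability at least $1/2$. The output for the input $0$ then satisfies the same relation with probability at least $e^{-k\epsilon}/2\ge e^{-d}/2$. Integrating over $c\in\mathcal B$ gives
$$r^d\operatorname{vol}K\ge\tfrac12e^{-d}\operatorname{vol}\mathcal B.$$
By (14), $r\ge k\Delta/(8e)\ge d\Delta/(16e\epsilon)$. This contradicts $r=0.022\,d\Delta/\epsilon$, because $1/(16e)>0.0229$.

**ii.** Here $\|c\|_P=\|c\|_1$. Let $k:=\lfloor1/\epsilon\rfloor$ and choose $c$ uniformly in $\{\pm k\Delta/2\}^d$. Component $i$ contributes $\frac{k\Delta}2y_i$ to the gap if $c_i>0$, and $\frac{k\Delta}2(1-y_i)$ otherwise. If $c_i>0$ and $c'$ differs from $c$ only in the sign of $c_i$, then
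$$\mathbb E_c\,y_i+\mathbb E_{c'}(1-y_i)\ge e^{-k\epsilon}\big(\mathbb E_{c'}y_i+\mathbb E_{c'}(1-y_i)\big)\ge e^{-1}.$$
The average gap is therefore at least $dk\Delta/(4e)\ge d\Delta/(22\epsilon)$. □

## 4. Examples and limitations.

Take $P=[0,1]$, $\kappa=0$ and a constant map $F=c\ge0$. Formula (3) becomes
$$p_c(y)=e^{-cy/\mu}\big(1+c(1-y)/\mu\big).$$
The ratio $p_c/p_0$ tends to $e^{-c/\mu}$ as $y\to1$. So the constant in (4) is sharp.

Consider next least squares over $P$ with at most $m$ records. Each record contributes a loss $(r^Ty-r_0)^2$ that is at most $1$ on $P$. Adding or removing a record changes the gradient by at most $4$ in $|\cdot|_P$, so we may take $\Delta=4$ and $\Gamma=4m$. After the public normalization, Theorem 2.2(iii) gives a feasible $\epsilon$-private estimate in $O(\sqrt n\ln(n+\epsilon m))$ inexact Newton steps on average. Its expected total loss exceeds the minimum by $O(n\ln n/\epsilon)$. This bound involves neither $m$ nor the conditioning of the data.

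The results have the following limitations.

- Only the output is protected. The iteration counts in Theorems 2.2 and 2.3(iii) depend on the data and must not be disclosed.
- We have not analyzed floating point implementations, and we report no numerical experiments.
- Logarithmic factors separate the upper and lower bounds when $n\gg d$ or when the matrix is private.
- Nonlinear maps are covered only through $|\cdot|_P$, which bounds a derivative, and without a complexity estimate. Nonsmooth private losses are not covered.
- Theorem 2.4(i) concerns the gap of quadratic programs, in coordinates centered at the Santaló point. In other coordinates the range of $c$ must be translated accordingly. Linear programs on special polytopes can be easier. On a simplex, the exponential mechanism over the vertices [18] has error $O(\ln n)\Delta/\epsilon$.
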